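\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\pmat}[1]{\begin{pmatrix}#1\end{pmatrix}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ascr}{\mathcal{A}}
\newcommand{\Wscr}{\mathcal{W}}
\newcommand{\uhat}{\widehat u}
\newcommand{\qhat}{\widehat q}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Span}{span}

\begin{document}
\title{Second-order convergence of regularized SQP\\ by a dimension count}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}
This note gives a short, self-contained proof of the second-order convergence
theorem of Gill, Kungurtsev and Robinson \cite[Theorem 5.1]{GKR12} for pdSQP,
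the regularized SQP method of Gill and Robinson \cite{GR11}. The original proof
estimates the least eigenvalue of a Schur complement, following Forsgren, Gill
and Murray \cite{FGM95}, and then takes three further steps. It passes to the
penalized Hessian by a result of Forsgren and Gill \cite{FG98}, from there to
the reduced Hessian, and from there to the limit by a lemma of Andreani,
Mart\'{\i}nez and Schuverdt \cite{AMS07} on the continuity of null spaces.
Here those three steps are replaced by one use of the fact that a homogeneous
linear system with more unknowns than equations has a nonzero solution.

The method was developed further by Gill, Kungurtsev and Robinson \cite{GKR17}.
Andreani et al.\ \cite{AHRS17} analyze it through a sequential optimality
condition, which also covers unbounded multipliers; that extension is not
considered here. Counting dimensions is the classical way to prove Sylvester's
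law of inertia. What appears to be new is that a single count handles the
regularization and the constant-rank condition together.

Section \ref{s:dir} describes the factorization and proves the one estimate that
is needed. Section \ref{s:opt} recalls the optimality tests. Section
\ref{s:cons} checks that the setting is no more restrictive than that of
\cite{GKR12}. Section \ref{s:conv} proves the theorem.

\section{Negative curvature from a partial factorization}\label{s:dir}
\subsection{Estimating the active set}
The problem is to minimize $f(x)$ subject to $c(x)=0$ and $x\ge0$, where
$f:\R^n\to\R$ and $c:\R^n\to\R^m$ are twice continuously differentiable. Let $g$
be the gradient of $f$, $J$ the Jacobian of $c$, and
$H(x,y)=\nabla^2f(x)-\sum_i y_i\nabla^2c_i(x)$. Unmarked norms are two-norms.

At the iterate $v_k=(x_k,y_k)$, the method has a regularization parameter
$\mu_k>0$ and an active-set estimate
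$\Wscr_k=\{i\mid [x_k]_i\le\epsilon_k\}$, where $\epsilon_k\to0$ as required in
\cite[Section 2.1]{GKR12}. A subscript $F$ denotes restriction to the indices
outside $\Wscr_k$. The index $k$ is omitted when one iterate is considered.

\subsection{Computing the direction}
The first stage of the inertia-controlling factorization (see Forsgren
\cite{For02}) applies symmetric elimination to the KKT matrix $K$ below. Each
pivot is a positive diagonal element with a primal index, a negative diagonal
element with a dual index, or a $2\times2$ block with one index of each kind and
one eigenvalue of each sign. The stage eliminates all $m$ dual indices and gives
\begin{equation}\label{eq:factor}
K=\pmat{H_F&J_F^T\\ J_F&-\mu I_m}=\Pi L\pmat{B&0\\0&S}L^T\Pi^T,
\qquad L=\pmat{L_1&0\\L_2&I}.
\end{equation}
Here $\Pi$ is a permutation, $L$ is unit lower triangular, $B$ is the
block-diagonal matrix of pivots, and $S$ is the remaining Schur complement.
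By the choice of pivots, \emph{$B$ has exactly $m$ negative eigenvalues}, one
for each dual index.

In terms of quadratic forms, \eqref{eq:factor} says that if $p\in\R^n$ vanishes
on $\Wscr$ and $q\in\R^m$, then
\begin{equation}\label{eq:form}
p^THp+2q^TJp-\mu\norm{q}^2=b^TBb+s^TSs,
\quad\text{where}\quad \pmat{b\\ s}=L^T\Pi^T\pmat{p_F\\ q}.
\end{equation}
The vector $s$ consists of the components of $p_F$ that were not eliminated, so
$\norm{s}\le\norm{p}$.

Let $S_{ij}$ be an element of $S$ of largest magnitude $\rho$, and define the
unit vector
\[
h=\begin{cases} e_i&\text{if } i=j,\\
(e_i-\sgn(S_{ij})e_j)/\sqrt2&\text{if } i\ne j.\end{cases}
\]
Let $(\uhat,\qhat)$ be the pair $(p,q)$ for which $(b,s)=(0,h)$; it is found by
back substitution. The direction of negative curvature is $\uhat$, and its
curvature is measured by
\[
\sigma=-\,\uhat^T\Big(H+\frac1\mu J^TJ\Big)\uhat\,\Big/\,\norm{\uhat}^2.
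\]
If $S$ is empty or zero, then $\rho$, $\norm{S}$, $\uhat$ and $\sigma$ are taken
to be zero.

The pivoting strategy enters only through the following property. Section
\ref{s:cons} shows that it is already in force in \cite{GKR12}, and gives a
pivoting rule that always guarantees it.

\begin{assumption}\label{a:pivot}
There are constants $\theta\in[0,1)$ and $\kappa$, independent of $k$, such that
no diagonal element of $S$ exceeds $\theta\rho$, and $\norm{\uhat}\le\kappa$.
\end{assumption}

The bound on $\uhat$ holds whenever the pivoting keeps $L$ bounded. Indeed, if
the elements of $L$ have magnitude at most $\ell$, each step of the back
substitution multiplies the one-norm of the part already computed by at most
$1+\ell$, so $\kappa=\sqrt2(1+\ell)^{n+m}$ will do.

The next lemma is the calculation behind the choice of $h$, which is due to
Forsgren, Gill and Murray \cite{FGM95} and was carried over to KKT matrices by
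Forsgren and Gill \cite{FG98}.

\begin{lemma}\label{l:schur}
Under Assumption \ref{a:pivot}, $\norm{S}\le n\kappa^2\sigma/(1-\theta)$.
\end{lemma}
\begin{proof}
Suppose that $\rho>0$, as otherwise both sides are zero. By \eqref{eq:factor},
\[
K\pmat{\uhat_F\\ \qhat}=\Pi L\pmat{0\\ Sh}=\Pi\pmat{0\\ Sh}.
\]
All the dual indices were eliminated, so the dual rows of this equation read
$J\uhat=\mu\qhat$. Substitution in \eqref{eq:form} gives
$\sigma\norm{\uhat}^2=-h^TSh$. If $i=j$, then $S_{ii}\le\theta\rho$ forces
$h^TSh=S_{ii}=-\rho$. If $i\ne j$, then
$h^TSh=\frac12(S_{ii}+S_{jj})-\rho\le-(1-\theta)\rho$. In either case
$(1-\theta)\rho\le\kappa^2\sigma$, and $\norm{S}\le n\rho$ completes the proof.
\end{proof}

\section{Testing for optimality}\label{s:opt}
Define $\eta=\norm{c(x)}$,
$\omega=\max\big(\norm{\min(x,g(x)-J(x)^Ty)},\,\sigma\big)$, and
\[
\phi_S=\eta+10^{-5}\omega,\qquad \phi_L=10^{-5}\eta+\omega .
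\]
An S-iterate is one that passes the test $\phi_S\le\frac12\phi_S^{\max}$, and an
L-iterate is one that passes the test $\phi_L\le\frac12\phi_L^{\max}$. Each of
the two bounds is halved when an iterate of its type is accepted, and is
otherwise unchanged (see Gill and Robinson \cite{GR11}). Thus at the $j$th
iterate of either type, the corresponding $\phi$ is at most $2^{-j}$ times its
initial bound. Since $\sigma\le10^5\min(\phi_S,\phi_L)$, Lemma \ref{l:schur}
gives
\begin{equation}\label{eq:small}
\norm{S_k}\to0\quad\text{along any subsequence of S- and L-iterates.}
\end{equation}
No property of the QP subproblem or the line search will be needed.

\section{Consistency with the original formulation}\label{s:cons}
Nothing in this section is used in the proof of the theorem.

Assumption \ref{a:pivot} adds no hypothesis to \cite{GKR12}. There the first
stage runs until no admissible pivot is left, so $S$ has no positive diagonal
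element and $\theta=0$. The direction is also taken to satisfy
$h^TSh\le\gamma\lambda_{\min}(S)\norm{\uhat}^2$ with a uniform $\gamma>0$
\cite[Sections 2.2 and 3.2]{GKR12}. As $\lambda_{\min}(S)\le h^TSh<0$ when
$\rho>0$, this implies $\norm{\uhat}^2\le1/\gamma$.

The assumption can also be enforced outright, by threshold pivoting of the kind
used in \cite{FGM95}. Fix $\theta\in(0,1)$ and take the $m$ dual pivots first.
Then pivot on the largest diagonal element of the current Schur complement for
as long as it exceeds $\theta$ times the largest magnitude of an element of that
matrix. The condition on the diagonal holds at termination, and the primal
columns of $L$ have elements of magnitude at most $1/\theta$. Back substitution
produces $\uhat$ from these columns alone, so $\kappa=\sqrt2(1+1/\theta)^n$
serves for every $H$, $J$ and $\mu$.

Some control of the pivots is indispensable for the curvature test. With $m=0$
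and $H=\left(\begin{smallmatrix}\delta&1\\1&0\end{smallmatrix}\right)$, pivoting
on $\delta>0$ gives $\uhat=(-1/\delta,1)$ and $\sigma=\delta/(1+\delta^2)$. As
$\delta\to0$, $\sigma\to0$ although $\lambda_{\min}(H)\to-1$.

Finally, some misprints in \cite{GKR12} have been corrected. The dual block of
$K$ has order $m$, the system for $\uhat$ involves $L^T$ rather than $L$, and the
sign of $y$ in $H$ is the one that matches $g-J^Ty$. The outer operation in
$\omega$ is a maximum; the printed minimum would vanish at every first-order
point, whatever the curvature. A factor $\sqrt\rho$ in $\uhat$ has been dropped
because it cancels in $\sigma$.

\section{Convergence to second-order points}\label{s:conv}
Given a feasible point $x^*$, let $\Ascr=\{i\mid x^*_i=0\}$, let $E_\Ascr$ have
columns $e_i$ for $i\in\Ascr$, and set
\[
M(x)=\pmat{J(x)\\ E_\Ascr^T},\qquad T=\{d\mid M(x^*)d=0\}.
\]

\begin{definition}
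The point $x^*$ satisfies the weak constant rank (WCR) condition of
\cite{AMS07} if $\rank M(x)=\rank M(x^*)$ for all $x$ near $x^*$.
\end{definition}

The following is Theorem 5.1 of \cite{GKR12}. The Mangasarian--Fromovitz
constraint qualification is also assumed there, but it is not needed.

\begin{theorem}
Suppose that a subsequence of S- and L-iterates of the method described above
converges to a first-order KKT pair $v^*=(x^*,y^*)$, and that WCR holds at $x^*$.
Then the second-order necessary conditions hold at $v^*$, i.e.,
\[
d^TH(x^*,y^*)d\ge0\quad\text{for all } d\in T.
\]
\end{theorem}
\begin{proof}
Fix a unit vector $d\in T$, and let $r=\rank M(x^*)$. The subspace
$U=T^\perp+\Span\{d\}$ has dimension $r+1$, and $U\cap T=\Span\{d\}$. For all
large $k$ in the subsequence, $\rank M(x_k)=r$ by WCR, and
$\Wscr_k\subseteq\Ascr$ because $x_k\to x^*$ and $\epsilon_k\to0$.

Consider the pairs $(p,q)\in U\times\R^m$, which form a space of dimension
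$r+m+1$. First require that $M(x_k)p=0$. This amounts to $r$ linear equations,
and it makes $p$ vanish on $\Wscr_k$, so that \eqref{eq:form} applies. Next
require that the vector $b$ in \eqref{eq:form} be orthogonal to the eigenvectors
of $B_k$ with negative eigenvalues. This amounts to $m$ more linear equations.
Hence there is a nonzero solution $(p_k,q_k)$. It has $J(x_k)p_k=0$ and
$b^TB_kb\ge0$, so \eqref{eq:form} gives
\begin{equation}\label{eq:key}
p_k^TH(x_k,y_k)p_k\ \ge\ \mu_k\norm{q_k}^2-\norm{S_k}\,\norm{p_k}^2 .
\end{equation}

If $p_k$ were zero, \eqref{eq:key} would force $q_k=0$ as well. The pair may
therefore be scaled so that $\norm{p_k}=1$, and then
$p_k^TH(x_k,y_k)p_k\ge-\norm{S_k}$. Along a further subsequence, $p_k$ converges
to a unit vector. This vector lies in $U$ and is annihilated by $M(x^*)$, so it
is $\pm d$. Passing to the limit and using \eqref{eq:small} gives
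$d^TH(x^*,y^*)d\ge0$.
\end{proof}

\end{document}
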